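# On ℓ^p minimisation, instance optimality in other quasi-norms, and the exceptional case p = 1

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the instance optimality of $\ell^p$ minimisation when the error and the best $m$-term error are both measured in another quasi-norm $\ell^q$, $0<q\le1$. Consider an $M\times N$ Gaussian matrix with $N\ge2M$, and let $m\le cM/L$, where $L=\log(eN/M)$. We show that, with high probability, each $0<p<1$ is instance optimal in all these quasi-norms, with constants depending only on $p$ and $q$. For $p=1$ the constant has exact order $L^{1/q-1}$. We determine the transition as $p\to1$ up to logarithmic factors.

For these matrices, the loss at $p=1$ is shared by every continuous decoder that fits the measurements exactly. For arbitrary matrices, $q<1$ and $m\ge2$, a bounded constant for all $\ell^1$ minimisers requires at least of order $m\log(eN/m)\log\log(eN/m)$ measurements.

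## 1. Introduction

A decoder for the underdetermined system $x=\Phi y$ is instance optimal if its error is always within a constant factor of the best $m$-term approximation error of $y$ [4]. Davies and Gribonval [5] define this notion for $\ell^p$ minimisation with two exponents, $p$ for the decoder and $q$ for the error, and then analyse the case $q=p$. They warn that their results for different $p$ are hard to compare, because the measure of performance changes with the decoder. Here we fix that measure and ask: *which $\ell^p$ minimisers are instance optimal in a given $\ell^q$?*

We show that small restricted isometry constants (RICs) guarantee a dimension-free constant only when $p=q$. For Gaussian matrices with the optimal order of measurements, every $0<p<1$ works for every $0<q\le1$. In contrast, when $q<1$, $m\ge2$ and $N/m\to\infty$, no matrices with that order of measurements give a bounded constant for all $\ell^1$ minimisers. Thus, for errors in $\ell^{1/2}$, the choice $p=0.99$ needs fewer measurements than $p=1$ by an unbounded factor. For exact sparse recovery, a fixed $p>0$ saves only a constant factor [7, Lemma 2.4].

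## 2. Notation

The matrix $\Phi\in\mathbb R^{M\times N}$ has rank $M<N$ and columns $\varphi_i$. Throughout, $0<p,q\le1$ and
$$\gamma:=1/q-1,\qquad L:=\log(eN/M).$$
The vector $y_\Omega$ agrees with $y$ on $\Omega$ and vanishes elsewhere, and $B_r^N$ is the unit ball of $\ell^r$. The RIC $\delta_k$ is the least $\delta$ such that $\big|\|\Phi y\|_2^2-\|y\|_2^2\big|\le\delta\|y\|_2^2$ for all $k$-sparse $y$. We write $\sigma_m(y)_r$ for the $\ell^r$ distance from $y$ to the $m$-sparse vectors, and recall Stechkin's inequality:
$$\sigma_{n+k}(y)_s\le k^{1/s-1/r}\sigma_n(y)_r,\qquad 0<r\le s.\tag{1}$$
The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on their subscripts. Within a proof, the dependence is that of the statement being proved.

## 3. Sparse approximation in a second quasi-norm

Let $\Delta_p(x)$ be the set of $M$-sparse global minimisers of $\|v\|_p$ subject to $\Phi v=x$. This set is nonempty. For $p<1$ it contains every minimiser, by strict concavity. For $p=1$ the sparsity requirement matters only in case of ties, and our lower bounds remain true without it.

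Define $C_{p,q}(\Phi,m)$ as the least $C\le\infty$ such that
$$\|y-v\|_q\le C\,\sigma_m(y)_q\qquad\text{for all }y\text{ and all }v\in\Delta_p(\Phi y).\tag{2}$$
Taking $y$ in the null space shows that $C\ge1$, so (2) implies
$$\|v\|_q\le2^{1/q}C\|y\|_q.\tag{3}$$

The case $p=q$ is well understood. If $\delta_{2k}\le1/3$, the robust null space property of order $k$ holds with constant $1/\sqrt2$ in $\ell^1$ [3], and hence in each $\ell^r$ with $r\le1$ [9]. As explained in [5], this gives
$$\|y-v\|_p^p\le12\,\sigma_k(y)_p^p,\qquad v\in\Delta_p(\Phi y).\tag{4}$$
With (1), it also gives, for null vectors $z$ and $p\le r\le1$,
$$\|z\|_r\le2^{1/r}\sigma_k(z)_r\le2^{1/r}k^{1/r-1/p}\|z\|_p.\tag{5}$$

Our first result covers all pairs $(p,q)$.

**Theorem 1 (Gaussian matrices).** *There are absolute constants $c,c'>0$ with the following property. Let $N\ge2M$ and $1\le m\le cM/L$, and let $\Phi$ have independent $\mathcal N(0,1/M)$ entries. With probability $1-O(e^{-c'M})$, for all $0<q\le1$:*

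*(a) $C_{p,q}(\Phi,m)\lesssim_{p,q}1$ for all $0<p<1$;*

*(b) $C_{1,q}(\Phi,m)\asymp_qL^{\gamma}$.*

*With probability $1-O(e^{-c'M/L})$ we also have:*

*(c) for all $0<q\le1$ and $1/2\le p<1$, with $\Lambda:=\min\{L,1/(1-p)\}$,*
$$\Big(\frac{\Lambda}{\log(e\Lambda)}\Big)^{\gamma}\lesssim_qC_{p,q}(\Phi,m)\lesssim_q\big(\Lambda\log(e\Lambda)\big)^{\gamma}.$$

Parts (a) and (b) are proved in Section 5, and part (c) in Appendix B. One might hope to remove the loss in (b) by choosing a better matrix. The next result, proved in Appendix A, rules this out at the optimal order of measurements.

**Theorem 2 ($\ell^1$ minimisation with any matrix).** *For $0<q<1$, $2\le m<N$ and every $\Phi$,*
$$M\log\big(1+C_{1,q}(\Phi,m)\big)\ge c_q\,m\log(eN/m)\log\log(eN/m),$$
*where $c_q>0$ depends only on $q$. In particular, if $M\le Am\log(eN/m)$, then $1+C_{1,q}(\Phi,m)\ge(\log(eN/m))^{c_q/A}$.*

The closest earlier work is by Saab and Yılmaz [11]. Extending Wojtaszczyk's results for $p=1$ [14], they bound the $\ell^2$ error of $\ell^p$ minimisation using a quotient property. Their method also reaches the range $q\ge p$ of Theorem 1(a). The range $q<p$ requires control of the many small entries of a minimiser, which is the purpose of Lemma 4 below.

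Foucart, Pajor, Rauhut and Ullrich [7, Theorem 3.2] obtain optimal $\ell^q$ errors for $q<1$ by changing the decoder from $\Delta_1$ to $\Delta_q$. Their lower bound on $M$ for general decoders [7, Theorem 2.7] has order $m\log(eN/m)$, which Theorem 2 exceeds for $\Delta_1$. Guarantees can also be transferred to smaller exponents by post-processing the output of a decoder [10]. We return to this in Section 6.

## 4. Limits of Restricted Isometry Constants

We first determine what a small RIC implies on its own. As in [5], the extremal examples have a one-dimensional null space spanned by a piecewise flat vector.

**Lemma 1 (Sharp bound from the RIC).** *If $\delta_{4m}\le1/3$, then*
$$C_{p,q}(\Phi,m)\lesssim_{p,q}(M/m)^{|1/p-1/q|}.$$
*Conversely, given $p\ne q$, $0<\delta\le1/3$ and $N\ge3\lceil4m/\delta\rceil$, there is a matrix with $M=N-1$, $\delta_{4m}\le\delta$ and $C_{p,q}(\Phi,m)\gtrsim_{p,q}(\delta M/m)^{|1/p-1/q|}$.*

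*Proof.* Let $v\in\Delta_p(\Phi y)$, let $\Omega$ index the $m$ largest entries of $y$, and put $\sigma=\sigma_m(y)_q$.

If $q\le p$, then (4) at order $2m$ and (1) give $\|y-v\|_p\lesssim m^{1/p-1/q}\sigma$. Apply Hölder's inequality on $\Omega\cup\operatorname{supp}v$, which has at most $2M$ elements. Outside this set, the $\ell^q$ error is at most $\sigma$.

If $q>p$, take $w\in\Delta_q(\Phi y_{\Omega^c})$, so that $\|w\|_q\le\sigma$ and $\|w\|_p\le M^{1/p-1/q}\sigma$. By (4), the null vector $z=y_\Omega+w-v$ satisfies $\|z\|_p\lesssim\|w\|_p$. Now use (5) with $r=q$, and write $y-v=z+y_{\Omega^c}-w$.

For the converse, put $n=\lceil4m/\delta\rceil$ and $n'=N-n\ge2n$. Let $z$ equal $1$ on a set $S$ of size $n$ and $b\le1$ elsewhere, where $n'b^p=n/2$ if $q<p$ and $n'b^p=2n$ if $q>p$. Let the rows of $\Phi$ be an orthonormal basis of $z^\perp$. Since $\|\Phi y\|_2^2=\|y\|_2^2-\langle y,z\rangle^2/\|z\|_2^2$, we have $\delta_{4m}\le4m/n\le\delta$.

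The vectors with measurements $\Phi z_S$ are $z_S-tz$, with cost $n|1-t|^p+n'b^p|t|^p$. The minimiser is $-z_{S^c}$ if $q<p$, and $z_S$ if $q>p$. Take the other of these two vectors as the signal. The error is then $\pm z$, and in both cases
$$C_{p,q}\ge2^{-1/p}(n'/n)^{|1/p-1/q|}.\qquad\square$$

## 5. Role of the quotient property

We say that $\Phi\in\mathcal Q(k,D)$ if $\delta_{4k}\le1/3$ and
$$\max_i|\langle\varphi_i,x\rangle|\ge\frac{\|x\|_2}{D\sqrt k}\qquad\text{for all }x\in\mathbb R^M.$$
By duality, the second condition is the $\ell^1$ quotient property [14]: each $x$ has a preimage of $\ell^1$ norm at most $D\sqrt k\|x\|_2$. In the setting of Theorem 1, it is known that $\Phi\in\mathcal Q(k,D)$ with probability $1-O(e^{-c'M})$, where $k=\lfloor cM/L\rfloor$ and $D$ is absolute. See [1] for the RIC and [8, Chapter 11] for the quotient property.

A *layer* of a vector $v$ is a set $\{i:t/2<|v_i|\le t\}$ with $t>0$. If all layers of $v$ have at most $n$ elements, then
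$$\|v\|_r\lesssim_rn^{1/r-1/s}\|v\|_s,\qquad0<r\le s.\tag{6}$$
Indeed, Hölder's inequality handles the $n$ largest entries. The others are at most $t=n^{-1/s}\|v\|_s$ in magnitude, and contribute at most $nt^r/(1-2^{-r})$ to $\|v\|_r^r$.

Let $s_p$ be the largest size of a layer of any $v\in\Delta_p(x)$, over all $x$. We will show that this one number determines the order of $C_{p,q}$ for every $q$.

**Lemma 2 (Shape of the minimisers).** *Let $\Phi$ be arbitrary.*

*(i) If $v\in\Delta_p(\Phi v)$, then $v_\Omega\in\Delta_p(\Phi v_\Omega)$ for every $\Omega$.*

*(ii) The polytope $K:=\Phi B_1^N$ is a union of $M$-dimensional simplices $\operatorname{conv}(0,\epsilon_i\varphi_i:i\in F)$ with disjoint interiors, where $|F|=M$ and $\epsilon_i=\pm1$. For each such simplex, every $v$ supported in $F$ with $\epsilon_iv_i\ge0$ belongs to $\Delta_1(\Phi v)$.*

*Proof.* If $w$ were a better preimage than $v_\Omega$, then $w+v_{\Omega^c}$ would be better than $v$, by the $p$-triangle inequality. This proves (i).

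For (ii), triangulate the boundary of $K$ without adding vertices, and take cones from the origin. The norm $\|x\|_K$ with unit ball $K$ is the least $\ell^1$ norm of a preimage of $x$. For nonzero $v$ as stated, $\Phi v/\|v\|_1$ lies in a facet, so $\|\Phi v\|_K=\|v\|_1$. □

The next lemma is a version of the $\ell^r$ quotient property of [11]. We prove it by matching pursuit with short steps, because Appendix B needs the explicit constant.

**Lemma 3 (Compressible preimages).** *Suppose that $\|\varphi_i\|_2^2\le4/3$ for all $i$, and that $\max_i|\langle\varphi_i,x\rangle|\ge a\|x\|_2$ for all $x$, with $a>0$. For $0<\theta<1$, each $x$ has a preimage $w$ such that*
$$\|w\|_r^r\le\frac{\theta^{r-1}a^{r-2}}{r(1-\theta)}\|x\|_2^r\qquad\text{for all }0<r\le1.$$

*Proof.* Start from $x_0=x$. Choose a signed column $\psi_j$ with $\langle\psi_j,x_j\rangle\ge a\|x_j\|_2$, and set $x_{j+1}=x_j-\theta a\|x_j\|_2\psi_j$. With $b=\theta(1-\theta)a^2\le1/3$, we have
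$$\|x_{j+1}\|_2^2\le(1-2b)\|x_j\|_2^2\le(1-b)^2\|x_j\|_2^2.$$
Summing the steps gives a preimage with
$$\|w\|_r^r\le(\theta a\|x\|_2)^r\sum_{j\ge0}(1-b)^{jr}\le\frac{(\theta a\|x\|_2)^r}{rb}.\qquad\square$$

For $\Phi\in\mathcal Q(k,D)$, the choice $\theta=1/2$ gives
$$\|w\|_r^r\le(4/r)(D^2k)^{1-r/2}\|x\|_2^r,\qquad0<r\le1.\tag{7}$$
We also need the usual tail estimate: if $\Omega$ indexes the $2k$ largest entries of $u$, then
$$\|\Phi u_{\Omega^c}\|_2\le2k^{1/2-1/r}\sigma_k(u)_r,\qquad0<r\le1.\tag{8}$$
To see this, split the decreasing rearrangement of $u$ into blocks of size $k$. Apply the RIC to each block after the second, and bound its $\ell^2$ norm by $k^{1/2-1/r}$ times the $\ell^r$ quasi-norm of the preceding block.

Keeping $u_\Omega$ and replacing $u_{\Omega^c}$ by the preimage in (7), we find that every $u$ admits a vector $y$ with
$$\Phi y=\Phi u,\qquad\|y\|_q\lesssim_{q,D}k^\gamma\|u\|_1.\tag{9}$$

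**Lemma 4 (Size of the layers).** *We always have $s_1=M$. If $\Phi\in\mathcal Q(k,D)$ and $0<p<1$, then*
$$s_p\lesssim\frac{D^2k}{p^2(1-p)^2}.$$

*Proof.* For $p=1$, take $v_i=\epsilon_i$ in Lemma 2(ii).

Let $p<1$ and $s=s_p$. By Lemma 2(i) and scaling, there is a minimiser $u$ with exactly $s$ nonzero entries, all of magnitude in $(1/2,1]$. We sparsify it at random, in the spirit of Maurey's empirical method. Let $u'_i=\xi_iu_i$ with independent uniform signs $\xi_i$. Then
$$\mathbb E\|u+u'\|_p^p=2^{p-1}\|u\|_p^p,\qquad\mathbb E\|\Phi u'\|_2^2\le4s/3.$$
Let $w$ be the preimage of $\Phi u'$ in (7). The vector $u+u'-w$ has the same measurements as $u$, so $\|u\|_p^p\le\|u+u'\|_p^p+\|w\|_p^p$. Taking expectations and using Jensen's inequality,
$$(1-2^{p-1})\,s/2\le(4/p)(D^2k)^{1-p/2}(4s/3)^{p/2}.$$
Hence $(s/(D^2k))^{1-p/2}\lesssim1/(p(1-p))$. The result follows since $1-p/2\ge1/2$. □

So, for fixed $p<1$ and $D$, the sorted entries of every minimiser halve every $O(k)$ positions, whatever the measurements are. An $\ell^1$ minimiser can stay flat for $M$ positions.

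**Theorem 3 (Calculating the constant).** *Let $\Phi\in\mathcal Q(k,D)$, $1\le m\le k$ and $0<p_0\le p\le1$. Then*
$$C_{p,q}(\Phi,m)\asymp_{p_0,q,D}(1+s_p/k)^\gamma.$$
*Moreover, for all $y\in\mathbb R^N$, $e\in\mathbb R^M$ and $v\in\Delta_p(\Phi y+e)$,*
$$\|y-v\|_q\lesssim_{p_0,q,D}(1+s_p/k)^\gamma\big(\sigma_k(y)_q+k^{1/q-1/2}\|e\|_2\big).\tag{10}$$

*Proof.* Let $\Omega$ index the $2k$ largest entries of $y$. Put $E=\|\Phi y_{\Omega^c}+e\|_2$, and let $w$ be the preimage of $\Phi y_{\Omega^c}+e$ in (7). Then $v\in\Delta_p(\Phi(y_\Omega+w))$. By (4) at order $2k$, the null vector $z=v-y_\Omega-w$ satisfies
$$\|z\|_p\lesssim\|w\|_p\lesssim k^{1/p-1/2}E.$$
Using (5) and (7) with $r=1$, we obtain
$$\|v-y_\Omega\|_1\le\|z\|_1+\|w\|_1\lesssim\sqrt k\,E.\tag{11}$$
The vector $v-y_\Omega$ agrees with $v$ outside $\Omega$, so its layers have at most $s_p+2k$ elements. By (6),
$$\|v-y_\Omega\|_q\lesssim(1+s_p/k)^\gamma k^{1/q-1/2}E.$$
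Together with (8) for $r=q$ and $\|y_{\Omega^c}\|_q\le\sigma_k(y)_q$, this proves (10), and hence the upper bound on $C_{p,q}$.

For the lower bound, restrict a minimiser to a layer of size $s_p$. This gives a minimiser $u$ with $\|u\|_q\ge s_p^\gamma\|u\|_1/2$. Apply (3) to the signal $y$ in (9) to get $C_{p,q}\gtrsim(s_p/k)^\gamma$. Finally, recall that $C_{p,q}\ge1$. □

In the Gaussian case $k\asymp M/L$, so Lemma 4 and Theorem 3 prove Theorem 1(a) and (b).

## 6. Role of continuity

The loss at $p=1$ has a topological explanation. The argument combines soft thresholding with Brouwer's theorem, in the style of classical estimates for Alexandrov widths.

**Theorem 4 (Continuous decoders).** *Let $\Phi\in\mathcal Q(k,D)$, $m\ge1$ and $0<q<1$. Suppose that $\Delta:\mathbb R^M\to\mathbb R^N$ is continuous, that $\Phi\Delta(x)=x$ for all $x$, and that $\|y-\Delta(\Phi y)\|_q\le C\sigma_m(y)_q$ for all $y$. Then*
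$$C\gtrsim_{q,D}(M/k)^\gamma.$$

*Proof.* Let $R=\max_{x\in K}\|\Delta(x)\|_q$. Since $\Delta(0)=0$, inequality (3) holds for $\Delta$ too, and (9) gives $R\lesssim Ck^\gamma$. It remains to show that $R\ge M^\gamma$.

Suppose instead that $\theta:=RM^{-\gamma}<1$. Put $\tau=RM^{-1/q}$, and let $T(x)$ be $\Delta(x)$ with its entries clipped to $[-\tau,\tau]$. For $x\in K$ we have
$$\|T(x)\|_1\le\tau^{1-q}R^q=\theta.$$
Fewer than $M$ entries of $\Delta(x)$ exceed $\tau$ in magnitude, so $\Delta(x)-T(x)$ is $(M-1)$-sparse.

Choose $x_0\in(1-\theta)K$ outside the finitely many subspaces spanned by $M-1$ columns. The continuous map $x\mapsto x_0+\Phi T(x)$ sends $K$ into itself, so it has a fixed point $x$. But then $x_0=\Phi(\Delta(x)-T(x))$, a contradiction. □

For Gaussian matrices, $\Delta_1$ is almost surely single-valued and continuous. In the setting of Theorem 1, its constant therefore has the best possible order among continuous decoders that fit the data exactly.

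Neither requirement on the decoder can be dropped. Theorem 1(a) shows this for continuity. For exact fit, we use a continuous variant of the post-processing idea in [10]. Soft threshold $v=\Delta_1(\Phi y)$ at its $(3k+1)$-th largest magnitude, and call the result $u$. With $\Omega$ as in (11), the threshold is at most $\|v-y_\Omega\|_1/k$. Thus $u-y_\Omega$ is $5k$-sparse and has $\ell^1$ norm at most $6\|v-y_\Omega\|_1$. Hölder's inequality, (11) and (8) then give $\|y-u\|_q\lesssim_q\sigma_k(y)_q$.

## 7. Discussion

Measuring all decoders in the same quasi-norm reveals a distinction that the case $p=q$ hides. When the matrix has both a small RIC and the quotient property, any fixed $0<p<1$ forces geometric decay of the minimiser. One decoder then serves every $q\le1$, without knowing $q$, $m$ or the noise level. Lemma 1 shows that a small RIC alone cannot give this conclusion. These statements concern global minimisers, and we make no claim about computing them.

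Two quantitative questions remain. Theorem 2 is only a necessary condition, and we do not know how many measurements suffice for $\ell^1$ minimisation to have a bounded constant in $\ell^q$. We also do not know whether either logarithmic factor in Theorem 1(c) is needed.

## A Proof of Theorem 2

We may assume that $C=C_{1,q}(\Phi,m)$ is finite. Then all $m$-sparse vectors are recovered exactly, so $m\le M$, and $\|\Phi u\|_K=\|u\|_1$ for $m$-sparse $u$. We compare two estimates for the size of separated subsets of $B:=\Phi B_q^N$.

*Upper estimate.* Each $x\in B$ lies in the cone generated by one of the simplices of Lemma 2(ii). Its coefficients in that cone form an $\ell^1$ minimiser, which has $\ell^q$ quasi-norm at most $2^{1/q}C$ by (3). Comparing volumes in each cone and summing,
$$\frac{\operatorname{vol}B}{\operatorname{vol}K}\le(2^{1/q}C)^M\frac{\operatorname{vol}B_q^M}{\operatorname{vol}B_1^M}=(2^{1/q}C)^M\frac{M!\,\Gamma(1+1/q)^M}{\Gamma(1+M/q)}\le(A_qCM^{-\gamma})^M.$$
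Here $A_q$ depends only on $q$, and we used $M!\le M^M$ and $\Gamma(1+t)\ge(t/e)^t$.

Each point of $K$ has an $M$-sparse preimage in $B_1^N$, so $M^{-\gamma}K\subset B$. Suppose that the points of $P\subset B$ are at mutual distance at least $2M^{-\gamma}$ in $\|\cdot\|_K$. The sets $x+M^{-\gamma}K$, $x\in P$, have disjoint interiors and lie in $B+B\subset2^{1/q}B$. Hence $|P|\le(2^{1/q}A_qC)^M$, and
$$\log|P|\lesssim_qM\log(1+C).\tag{12}$$

*Lower estimate.* Put $s=\lfloor m/2\rfloor$. By [7, Lemma 2.3], there is a family $\mathcal U$ of at least $(N/4s)^{s/2}$ index sets of size $s$ whose pairwise intersections have size less than $s/2$. For $I\in\mathcal U$ let $x_I=s^{-1/q}\Phi\mathbf 1_I\in B$. Exact recovery gives
$$\|x_I\|_K=s^{-\gamma},\qquad s^{-\gamma}\le\|x_I-x_{I'}\|_K\le2s^{-\gamma}\quad(I\ne I').$$
The usual packing bound gives $|\mathcal U|\le3^M$. With $m\le M$, this implies the known estimate $M\gtrsim m\log(eN/m)$.

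We now superpose these points at geometric scales, a device also used in [6]. Let $\alpha=(1-5^{-q})^{1/q}$, and let $J$ be the largest integer with $5^{J-1}\le(\alpha/4)(M/s)^\gamma$. If $J\ge1$, consider the points
$$\alpha\sum_{j=0}^{J-1}5^{-j}x_{I_j},\qquad(I_0,\dots,I_{J-1})\in\mathcal U^J.$$
They lie in $B$ by the $q$-triangle inequality. Two sequences that first differ at position $j$ give points at distance at least
$$\alpha s^{-\gamma}5^{-j}\Big(1-2\sum_{l\ge1}5^{-l}\Big)=\tfrac12\alpha s^{-\gamma}5^{-j}\ge2M^{-\gamma}.$$
By (12) when $J\ge1$, and by $|\mathcal U|\le3^M$ otherwise,
$$\max\{J,1\}\log|\mathcal U|\lesssim_qM\log(1+C).$$
Now $\max\{J,1\}\gtrsim_q\log(eM/m)$ and $m\log(eN/m)\lesssim\log|\mathcal U|+m$. Since $m\log(eM/m)\le M$ and $C\ge1$, we conclude that
$$m\log(eN/m)\log(eM/m)\lesssim_qM\log(1+C).$$
Finally, $M\ge m$ and $M\gtrsim m\log(eN/m)$ imply $\log(eM/m)\gtrsim\log\log(eN/m)$. □

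## B Proof of Theorem 1(c)

Put $\varepsilon=1-p$ and $\kappa=M/(2L)\asymp k$. Taking $c\le1/2$ ensures $\kappa\ge1$. All implied constants in this appendix are absolute. By Theorem 3 with $p_0=1/2$, it is enough to show that
$$\Lambda/\log(e\Lambda)\lesssim1+s_p/\kappa\lesssim\Lambda\log(e\Lambda).\tag{13}$$
For bounded $\Lambda$, this follows from $s_p\le M$ and Lemma 4. We therefore assume that $\Lambda$, and hence $L$, exceeds a large absolute constant. Besides $\Phi\in\mathcal Q(k,D)$, we use three events, none of which depends on $p$.

*First event.* Let $\tau^2=2L-6\log L$. For unit $x$, the half-space $\{g:\langle g,x\rangle\ge\tau\}$ has standard Gaussian measure $\mu\gtrsim L^{5/2}e^{-L}$, so $N\mu\gtrsim ML^{5/2}$. By the net theorem for Vapnik–Chervonenkis classes [2], $N$ independent samples meet all these half-spaces with probability at least $1-e^{-M}$, provided $N\mu$ exceeds an absolute multiple of $M\log(2/\mu)$. This holds for large $L$.

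Lemma 3 then applies with $a^2=\tau^2/M=\kappa^{-1}(1-3\log L/L)$. Hence, for $\varepsilon\le\theta\le1/2$ and $v\in\Delta_p(x)$,
$$\|v\|_p^p\le\theta^{-\varepsilon}\kappa^{(1+\varepsilon)/2}\|x\|_2^{1-\varepsilon}\,e^{O(\theta+\log L/L)}.\tag{14}$$

*Second event.* For $1\le n\le M$, at most $(2eN/n)^n\le e^{nL+M}$ vectors $u\in\{0,\pm1\}^N$ have exactly $n$ nonzero entries. For each of them, $X=M\|\Phi u\|_2^2/n$ has the $\chi^2_M$ distribution. With $\lambda=\kappa/(n+\kappa)$ we have $\mathbb Ee^{(1-\lambda)X/2}=\lambda^{-M/2}$, so
$$\mathbb P\big((1-\lambda)X>2nL+6M+M\log(1/\lambda)\big)\le e^{-nL-3M}.$$
By a union bound, with probability at least $1-e^{-M}$, all these vectors satisfy $\|\Phi u\|_2^2\le(n+\kappa)(n/\kappa+6+\log(1+n/\kappa))$. In particular,
$$\|\Phi u\|_2\le n/\sqrt\kappa+\sqrt\kappa\,\big(6+\log(1+n/\kappa)\big).\tag{15}$$

*Third event.* Fix a unit vector $x_0$. We claim that, for an absolute $A$ and with probability $1-O(e^{-\kappa})$, every solution of $\Phi v=x_0$ satisfies
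$$f(v):=\sqrt{1+\|v\|_2^2}-\frac{\|v\|_1}{\sqrt\kappa}-\frac{A\|v\|_2}{\sqrt L}\le0.\tag{16}$$
This step is close to the analysis of $\ell^1$ interpolation in [13]. Gordon's min-max theorem [12, Theorem II.1(i)] gives, for compact $S\subset\mathbb R^N$ and real $t$,
$$\mathbb P\Big(\min_{v\in S}\sqrt M\|\Phi v-x_0\|_2<t\Big)\le2\,\mathbb P\Big(\min_{v\in S}\Big[\big\|\,\|v\|_2\,g-\sqrt Mx_0\big\|_2+\langle h,v\rangle\Big]\le t\Big),$$
where $g\in\mathbb R^M$ and $h\in\mathbb R^N$ are independent standard Gaussian vectors.

Let $h'$ be $h$ soft thresholded at $\sqrt{2L}$. Integrating the Gaussian tail gives $\mathbb E\|h'\|_2^2\le Ne^{-L}/L\le\kappa$. By Gaussian concentration, with probability $1-O(e^{-\kappa})$ we have $\|h'\|_2\lesssim\sqrt\kappa$, and $g$ is within $O(\sqrt\kappa)$ of a vector of length $\sqrt M$ orthogonal to $x_0$. Since
$$|\langle h,v\rangle|\le\sqrt{2L}\|v\|_1+\|h'\|_2\|v\|_2,$$
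the expression in square brackets is then at least $\sqrt Mf(v)$ for all $v$, if $A$ is large enough. Take $S=\{v:\|v\|_2\le j,\ f(v)\ge1/j\}$ and $t=\sqrt M/(2j)$. These sets increase with $j$, and letting $j\to\infty$ proves the claim.

*Upper bound in (13).* Let $u$ be a minimiser with exactly $s=s_p$ nonzero entries, all of magnitude in $(1/2,1]$. Put
$$\eta=(\kappa/s)\big(6+\log(1+s/\kappa)\big).$$
Since $s/\kappa\le2L$, we have $\log L/L\lesssim\eta$. Writing $u=\int_0^1\operatorname{sign}(u)\mathbf 1_{\{|u|>t\}}\,dt$ and applying (15), we get
$$\|\Phi u\|_2\le(1+2\eta)\|u\|_1/\sqrt\kappa.$$
As $\|u\|_1\le\|u\|_p^p$, inequality (14) with $\theta=\varepsilon$ yields
$$(\varepsilon\|u\|_1/\kappa)^\varepsilon\le e^{O(\varepsilon+\eta)}.$$
If $\eta\le\varepsilon$, this gives $s\lesssim\kappa/\varepsilon$. If $\eta>\varepsilon$, the definition of $\eta$ gives $s\lesssim(\kappa/\varepsilon)\log(1/\varepsilon)$. Together with $s\le2L\kappa$, this proves the upper bound.

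*Lower bound in (13).* Take $\theta=\log\Lambda/\Lambda$, so that $\max\{\varepsilon,\log L/L\}\le\theta\le1/8$. Let $v\in\Delta_p(x_0)$, and put $t=\|v\|_2$ and $T=t^2/\theta$. We show that $T\lesssim1$, and may assume that $T$ exceeds a large absolute constant.

Hölder's inequality gives $\|v\|_1^{1+\varepsilon}\le\|v\|_p^p\,t^{2\varepsilon}$. With (14), this implies, for an absolute $A'$,
$$\|v\|_1/\sqrt\kappa\le(A'T)^\theta.$$
On the other hand,
$$\sqrt{1+t^2}-(1+t^2)^{1/4}\gtrsim\min\{t,t^2\},\qquad t/\sqrt L\le t^2/\sqrt T.$$
Since $L$ and $T$ are large, (16) therefore gives $\|v\|_1/\sqrt\kappa\ge(1+\theta T)^{1/4}$. Combining the two bounds with Bernoulli's inequality,
$$(1+T/8)^2\le(1+\theta T)^{1/(4\theta)}\le A'T,$$
and so $T\lesssim1$.

For large $L$, (16) also gives $\|v\|_1\ge\sqrt\kappa/2$. By (6) with exponents $1$ and $2$,
$$\kappa\lesssim\|v\|_1^2\lesssim s_p\|v\|_2^2\lesssim s_p\,\theta.$$
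This is the required lower bound. □
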